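\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\JJ}{\mathscr{J}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\QQ}{\mathscr{Q}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\bnu}{\bar{\nu}}
\newcommand{\brho}{\bar{\rho}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic equivalence of L\'evy processes and their jump counts:\\
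a proof without change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of \'Etor\'e, Louhichi and Mariucci: over a
non-parametric class of L\'evy measures, the path of a jump L\'evy process on $[0,T]$ is
asymptotically equivalent, as $m\to\infty$, to $2m^2$ independent Poisson variables. The
proof consists in adding finitely many independent jumps to a path, and involves neither
likelihood ratios nor sufficiency. It treats finite and infinite variation together, gives
explicit Markov kernels, and bounds the Le Cam distance by $1-e^{-T\eps_m}$, where $\eps_m$
is the error made in discretizing the L\'evy measure. No smaller function of $T\eps_m$ is a
valid bound.
\end{abstract}

\section{Introduction}

Two statistical experiments are close in the sense of Le Cam when the data of each can be
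used to simulate the data of the other, with a small error and without knowledge of the
parameter. Decision problems with bounded loss may then be studied in whichever experiment
is more convenient. The general theory is in \cite{LeCam}; we shall need only the
definition.

\'Etor\'e, Louhichi and Mariucci \cite[Theorem 2.3]{ELM} proved a result of this kind for a
L\'evy process with no Gaussian part and unknown L\'evy measure $\nu$. Remove
$I_m=(-1/m,1/m]$ from the line and cut the rest into the $2m^2$ \emph{cells}
\begin{equation}\label{eq:cells}
(-\infty,-m],\qquad
\Big(\frac{l-1}{m},\frac{l}{m}\Big]\quad(-m^2<l\le m^2,\ l\neq0,1),\qquad (m,\infty).
\end{equation}
Their theorem says that, under the assumptions recalled below, the whole path on $[0,T]$ is
asymptotically equivalent to independent Poisson variables with means $T\nu(J)$, one for
each cell $J$. Our purpose is to prove this theorem, in full, by a more elementary method.

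The proof in \cite{ELM} follows a scheme of Brown and Low \cite{BL} and replaces $\nu$ by a
discretization $\bnu_m$. It obtains densities on path space from the Esscher type
transformation of \cite[Theorems 33.1--33.2]{Sato}, estimates their $L_1$ distance by
splitting the log-likelihood ratio into two parts, and applies the factorization theorem to
the counts. A separate step deals with processes that are the sum of their jumps. The same
change of measure underlies the later papers \cite{EM,M16}. The $L_1$ estimate can be
replaced by the Hellinger bound of M\'emin and Shiryayev \cite{MS} (see
\cite[Theorem 1.1]{EM}), but that bound comes from semimartingale theory and the other steps
remain. For Poisson processes on $[0,1]$, Ray and Schmidt-Hieber \cite{RSH} likewise pass to
counts through sufficiency and a Hellinger bound.

We keep the discretization $\bnu_m$ of \cite{ELM} and dispense with densities on path space.
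This is possible because the assumptions force all the L\'evy measures involved, even
infinite ones, to differ from each other by \emph{finite} signed measures. With the drifts
prescribed in the theorem, adding a finite measure just adds finitely many independent jumps
to the path. We use this one fact twice: to build a path with L\'evy measure $\bnu_m$ from
the counts, and to make it coincide, with high probability, with a path with L\'evy measure
$\nu$. Both constructions are classical for Poisson point processes. The first is their
representation as a sample of Poisson size \cite[Chapter 3]{LP}. The second is the folklore
coupling through the minimum of two intensities; for total variation bounds of the
corresponding type see \cite{Brown,Reiss}. Decompositions into independent summands are also
used by Mariucci and Rei\ss{} \cite{MR} to compare marginals of L\'evy processes. What we add
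is the observation that these two constructions suffice for the whole theorem.

Section \ref{sec:statement} sets up the experiments and states the result, and Section
\ref{sec:examples} gives two examples that delimit it. The proof occupies Section
\ref{sec:proofs}. The Appendix concerns only the examples.

\section{Statement of the main results}\label{sec:statement}

\subsection{The Le Cam $\Delta$-distance}

For probability measures put $\|P-P'\|_{TV}=\sup_A|P(A)-P'(A)|$. Given two experiments
$\PP=\{P_\theta\}$ and $\QQ=\{Q_\theta\}$ with the same parameter set, let
\[
\delta(\PP,\QQ)=\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{TV},\qquad
\Delta(\PP,\QQ)=\max\{\delta(\PP,\QQ),\delta(\QQ,\PP)\},
\]
where $K$ ranges over the Markov kernels from the sample space of $\PP$ to that of $\QQ$.
Allowing Le Cam's more general transitions can only lower the infimum, so our upper bounds
hold for that definition as well. We estimate total variation by the coupling inequality.

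\begin{property}\label{prop:coupling}
If two random elements $Y,Y'$ coincide on an event of probability $p$, then their laws are
at total variation distance at most $1-p$.
\end{property}

Indeed, $|\I_A(Y)-\I_A(Y')|$ vanishes on that event and never exceeds $1$.

\subsection{The parameter space}

Let $\JJ_m$ be the set of cells \eqref{eq:cells} and let $\M$ be a class of L\'evy measures.
Every L\'evy measure is finite outside $I_m$. The first two assumptions of \cite{ELM} are:
\begin{itemize}
\item[(M1)] every $\nu\in\M$ has a density $\rho=\rho^\nu$ with respect to one fixed L\'evy
measure $\tnu$;
\item[(M2)] $\int(\sqrt{\rho^\nu}-1)^2\,d\tnu<\infty$ for every $\nu\in\M$.
\end{itemize}
Let $\brho_m=\brho_m^\nu$ equal $1$ on $I_m$ and $\nu(J)/\tnu(J)$ on each $J\in\JJ_m$. Its
value on cells with $\tnu(J)=0$ is immaterial, and \emph{such cells are omitted from all sums
over $J$}. The discretized measure $\bnu_m=\brho_m\tnu$ is thus
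\begin{equation}\label{eq:bnu}
\bnu_m=\tnu|_{I_m}+\sum_J\nu(J)\,\pi_J,\qquad\text{where }\ \pi_J=\frac{\tnu|_J}{\tnu(J)}.
\end{equation}
The other two assumptions are:
\begin{itemize}
\item[(M3)] $\eps_m:=\sup_{\nu\in\M}\int|\rho^\nu-\brho^\nu_m|\,d\tnu$ tends to $0$ as
$m\to\infty$;
\item[(M4)] $\sup_{\nu\in\M}\int_{|y|\le1}|y|\,\nu(dy)<\infty$ and
$\int_{|y|\le1}|y|\,\tnu(dy)<\infty$.
\end{itemize}

We shall work inside the set of finite perturbations of $\tnu$,
\[
\LL=\Big\{\lambda=f\tnu:\ f\ge0,\ \int|f-1|\,d\tnu<\infty\Big\}.
\]
Each $\lambda\in\LL$ is a L\'evy measure, since $f\le1+|f-1|$, and the integral
\[
\gamma^\lambda=\int_{|y|\le1}y\,(\lambda-\tnu)(dy)=\int_{|y|\le1}y\,(f(y)-1)\,\tnu(dy)
\]
converges absolutely. As soon as one $\eps_m$ is finite we have $\M\subset\LL$, because
$\brho_m=1$ on $I_m$ gives
\begin{equation}\label{eq:finite}
\int|\rho-1|\,d\tnu\le\eps_m+\nu(\R\setminus I_m)+\tnu(\R\setminus I_m)<\infty .
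\end{equation}

\subsection{Definition of the experiments}

Fix $T>0$. Let $D$ be the space of c\`adl\`ag paths $x:[0,T]\to\R$, with the $\sigma$-field
$\DD$ generated by the coordinates. The following two textbook facts are all that we take
from the theory of L\'evy processes. Both are also used in \cite{ELM}.

\begin{itemize}
\item[(L1)] \cite[Theorem 8.1 and Corollary 11.6]{Sato} For $\gamma\in\R$ and a L\'evy
measure $\nu$, let
\[
\psi(u)=iu\gamma+\int\big(e^{iuy}-1-iuy\I_{|y|\le1}\big)\,\nu(dy).
\]
There is a unique law $P^{(\gamma,0,\nu)}$ on $(D,\DD)$ under which $x_0=0$ and
\begin{equation}\label{eq:cf}
\E\exp\Big(i\sum_{k=1}^q u_k(x_{t_k}-x_{t_{k-1}})\Big)
=\exp\Big(\sum_{k=1}^q(t_k-t_{k-1})\psi(u_k)\Big)
\end{equation}
for all $0=t_0<\dots<t_q=T$ and $u_1,\dots,u_q\in\R$.

\item[(L2)] \cite[Theorem 19.2]{Sato} Under $P^{(\gamma,0,\nu)}$, the numbers of jumps with
size in disjoint Borel sets $B$ bounded away from $0$ are independent Poisson variables with
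means $T\nu(B)$.
\end{itemize}

For a known constant $b\in\R$, write
\[
P_\lambda=P^{(b+\gamma^\lambda,0,\lambda)}\quad(\lambda\in\LL),\qquad
\PP_b=\big(D,\DD,\{P_\nu:\nu\in\M\}\big).
\]
Both path experiments of \cite{ELM} have this form. The first is
$\PP^{(\gamma^\nu,0,\nu)}=\PP_0$. The second, $\PP^{(\eta_\nu,0,\nu)}$, is defined for
classes that also satisfy (M4). It consists of the laws $P^{(\eta_\nu,0,\nu)}$ with
$\eta_\nu=\int_{|y|\le1}y\,\nu(dy)$, that is, of the pure jump processes with exponent
$\int(e^{iuy}-1)\,\nu(dy)$. Since $\eta_\nu=\eta_{\tnu}+\gamma^\nu$, it equals $\PP_b$ for
$b=\eta_{\tnu}$.

Finally, let $Q^m_\nu$ be the law on $\N^{\JJ_m}$ of independent Poisson variables
$(R_J)_{J\in\JJ_m}$ with means $T\nu(J)$, and let $\QQ_m$ be the experiment
$\{Q^m_\nu:\nu\in\M\}$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume \textup{(M1)}. For every $b\in\R$ and every $m$ with $\eps_m<\infty$,
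\begin{equation}\label{eq:main}
\delta(\PP_b,\QQ_m)=0\qquad\text{and}\qquad\delta(\QQ_m,\PP_b)\le1-e^{-T\eps_m}.
\end{equation}
Consequently, under \textup{(M1)} and \textup{(M3)},
\begin{equation}\label{eq:first}
\lim_{m\to\infty}\Delta\big(\PP^{(\gamma^\nu,0,\nu)},\QQ_m\big)=0,
\end{equation}
and, if the class also satisfies \textup{(M4)},
\begin{equation}\label{eq:second}
\lim_{m\to\infty}\Delta\big(\PP^{(\eta_\nu,0,\nu)},\QQ_m\big)=0.
\end{equation}
\end{theorem}

\begin{remark}
The limits \eqref{eq:first} and \eqref{eq:second} are the two assertions of
\cite[Theorem 2.3]{ELM}. Assumption (M2) is not used; in fact it follows from
\eqref{eq:finite}, as $(\sqrt\rho-1)^2\le|\rho-1|$. Of (M4), only the condition on $\tnu$ is
needed. The densities $\rho$ are allowed to vanish on sets of positive $\tnu$-measure.
\end{remark}

In terms of risks, we get a quantitative form of \cite[Corollary 2.5]{ELM}.

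\begin{corollary}\label{cor:risk}
In the setting of \eqref{eq:main}, consider a loss with values in $[0,1]$. For every decision
rule based on the path there is a randomized rule, based only on the numbers of jumps in the
cells, whose risk differs by at most $1-e^{-T\eps_m}$ at every $\nu\in\M$.
\end{corollary}

\section{Examples}\label{sec:examples}

For applications to compound Poisson and tempered stable processes we refer to
\cite[Section 3]{ELM}. Our first example shows that the bound in \eqref{eq:main} cannot be
lowered. The second concerns the drift $\eta_\nu$. Both are verified in the Appendix, and
neither enters the proof of the theorem.

\begin{example}\label{ex:sharp}
Fix $m$, a number $a>0$ and distinct points $y_1,\dots,y_n\in(0,1/m]$. With $\delta_y$ the
unit mass at $y$, let
\[
\tnu=n^{-2}\sum_{j=1}^n\delta_{y_j},\qquad \M=\{\tnu+a\delta_{y_j}:1\le j\le n\}.
\]
Then (M1)--(M4) hold, $\eps_m=a$, and
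$\Delta(\PP_b,\QQ_m)\ge e^{-T/n}(1-e^{-Ta})-1/n$. This lower bound tends to
$1-e^{-T\eps_m}$ as $n\to\infty$.
\end{example}

\begin{example}\label{ex:drift}
In \cite{ELM} the integral defining $\eta_\nu$ is printed without a domain. The pure jump
characteristic function given there, and the identity $\gamma^\nu=\eta_\nu-\eta_{\tnu}$ used
there, both call for the domain $|y|\le1$, which we have adopted. With the integral over
$\R$, \eqref{eq:second} would already fail for $\tnu=\delta_2$ and
$\M=\{\delta_2,2\delta_2\}$.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with the effect of adding jumps to a path. Write a finite measure $\mu$ as $c\pi$,
with $c\ge0$ and $\pi$ a probability measure. Take independent random variables: $N$, Poisson
with mean $Tc$; $\tau_1,\tau_2,\dots$, uniform on $(0,T]$; and $\xi_1,\xi_2,\dots$, with law
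$\pi$. Put
\begin{equation}\label{eq:cp}
C^\mu_t=\sum_{n=1}^N\xi_n\I_{\tau_n\le t},\qquad 0\le t\le T.
\end{equation}

\begin{lemma}\label{lem:add}
Let $\lambda\in\LL$ and let $\mu\ll\tnu$ be finite, so that $\lambda+\mu\in\LL$. If $X$ has
law $P_\lambda$ and is independent of $C^\mu$, then $X+C^\mu$ has law $P_{\lambda+\mu}$.
\end{lemma}

\begin{proof}
With $t_k,u_k$ as in \eqref{eq:cf}, let $u(t)=u_k$ on $(t_{k-1},t_k]$ and
$z=\E e^{iu(\tau_1)\xi_1}$. For the path $C^\mu$, the left side of \eqref{eq:cf} is
\[
\E z^N=e^{Tc(z-1)}=\exp\Big(\sum_k(t_k-t_{k-1})\int(e^{iu_ky}-1)\,\mu(dy)\Big).
\]
By independence, adding $C^\mu$ to $X$ therefore adds $\int(e^{iuy}-1)\,\mu(dy)$ to the
exponent $\psi(u)$. Passing from $P_\lambda$ to $P_{\lambda+\mu}$ has the same effect,
because the extra drift $\gamma^{\lambda+\mu}-\gamma^\lambda=\int_{|y|\le1}y\,\mu(dy)$ cancels
the extra compensating term. Uniqueness in (L1) concludes.
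\end{proof}

Fix $b$, and $m$ with $\eps_m<\infty$. By \eqref{eq:finite}, $\M\subset\LL$.

\medskip\noindent
\textbf{STEP 1.} \emph{From the path to the counts.}
Let $S(x)\in\N^{\JJ_m}$ list the numbers of jumps of $x$ with size in each cell. By (L2), the
law of $S$ under $P_\nu$ is $Q^m_\nu$. Hence $\delta(\PP_b,\QQ_m)=0$.

\medskip\noindent
\textbf{STEP 2.} \emph{From the counts to a path.}
The measure $\tnu|_{I_m}$ lies in $\LL$, as $\tnu(\R\setminus I_m)<\infty$. Take,
independently, a path $Z$ with law $P_{\tnu|_{I_m}}$, times $\tau_{J,n}$ uniform on $(0,T]$,
and sizes $\xi_{J,n}$ with law $\pi_J$. For $r\in\N^{\JJ_m}$, let $K(r,\cdot)$ be the law of
the path
\[
t\longmapsto Z_t+\sum_J\sum_{n=1}^{r_J}\xi_{J,n}\I_{\tau_{J,n}\le t}.
\]
Since $\N^{\JJ_m}$ is countable, $K$ is a Markov kernel, and it does not depend on $\nu$.
When $r$ is drawn from $Q^m_\nu$, the inner sums are independent processes of the form
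\eqref{eq:cp}, with $\mu=\nu(J)\pi_J$. Applying Lemma \ref{lem:add} once for each cell and
using \eqref{eq:bnu}, we obtain $\bnu_m\in\LL$ and
\begin{equation}\label{eq:kernel}
KQ^m_\nu=P_{\bnu_m}.
\end{equation}

\medskip\noindent
\textbf{STEP 3.} \emph{Comparison of $P_{\bnu_m}$ with $P_\nu$.}
For $\nu\in\M$, set
\[
\lambda=\min(\rho,\brho_m)\,\tnu,\qquad
\mu_1=(\rho-\brho_m)^+\,\tnu,\qquad
\mu_2=(\brho_m-\rho)^+\,\tnu .
\]
Then $\lambda\in\LL$, because $|\min(\rho,\brho_m)-1|\le|\rho-1|+|\brho_m-1|$, and
\[
\nu=\lambda+\mu_1,\qquad\bnu_m=\lambda+\mu_2,\qquad\mu_1(\R)+\mu_2(\R)\le\eps_m .
\]
Take $X$, $C^{\mu_1}$, $C^{\mu_2}$ independent, with $X$ of law $P_\lambda$. By Lemma
\ref{lem:add}, the paths $X+C^{\mu_1}$ and $X+C^{\mu_2}$ have laws $P_\nu$ and $P_{\bnu_m}$.
They coincide when both sums \eqref{eq:cp} are empty, which has probability
$e^{-T\mu_1(\R)-T\mu_2(\R)}\ge e^{-T\eps_m}$. Property \ref{prop:coupling} and
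\eqref{eq:kernel} give
\begin{equation}\label{eq:tv}
\|KQ^m_\nu-P_\nu\|_{TV}\le1-e^{-T\eps_m}\qquad\text{for all }\nu\in\M .
\end{equation}

This proves \eqref{eq:main}. Under (M3), $\eps_m$ is finite for large $m$ and the bound tends
to $0$. The choices $b=0$ and $b=\eta_{\tnu}$ give \eqref{eq:first} and
\eqref{eq:second}.\qed

\subsection{Proof of Corollary \ref{cor:risk}}

Given the counts $S(x)$, draw a path from $K(S(x),\cdot)$ and apply the original rule to it.
By Step 1, this path has law $KQ^m_\nu$. The expected loss given the path is a function with
values in $[0,1]$, so by \eqref{eq:tv} its integrals under $KQ^m_\nu$ and $P_\nu$ differ by at
most $1-e^{-T\eps_m}$.\qed

\appendix
\section{Appendix: proofs of the examples}

\begin{proof}[Proof of Example \ref{ex:sharp}]
The class consists of finitely many finite measures dominated by $\tnu$, so (M1), (M2) and
(M4) hold. For large $m'$ the points $y_j$ lie in distinct cells of $\JJ_{m'}$. Then
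$\eps_{m'}=0$, which gives (M3).

At the given level $m$, all the $y_j$ lie in $I_m$. Hence $\bnu_m=\tnu$, $\eps_m=a$, and all
the counts vanish almost surely. Any kernel applied to $\QQ_m$ therefore yields a single law
$L$ on $D$, whatever the parameter. Let $A_j$ be the set of paths that have at least one jump
and whose jumps all have size $y_j$. These sets are disjoint, so $L(A_j)\le1/n$ for some $j$.
By Lemma \ref{lem:add}, a path with law $P_{\tnu+a\delta_{y_j}}$ is a linear function plus
independent processes $C^{\tnu}$ and $C^{a\delta_{y_j}}$. It lies almost surely in $A_j$ when
the first sum is empty and the second is not, which has probability $e^{-T/n}(1-e^{-Ta})$.
Subtracting $L(A_j)$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:drift}]
Here (M1)--(M4) hold, with $\eps_m=0$ for all $m$. Integrating over $\R$ would give the laws
$P^{(2\theta,0,\theta\delta_2)}$, $\theta=1,2$. Their paths have slope $2\theta$ between
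jumps, so these two laws are at total variation distance $1$. The two laws of the counts both
give mass at least $e^{-2T}$ to the zero vector, so their images under any kernel are at
distance at most $1-e^{-2T}$. By the triangle inequality, the $\Delta$-distance would be at
least $e^{-2T}/2$ for every $m$.
\end{proof}

\end{document}
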